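# HONEST AND ADAPTIVE BANDS FOR OBJECT-SPECIFIC DENSITIES OF REPEATED EVENTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Each object in a sample produces event times that are independent draws from its own unobserved density. We ask how narrow a simultaneous band for one such density can be. The densities come from an arbitrary unknown distribution on a known Hölder ball, and coverage is averaged over that distribution. We determine the minimax width up to a logarithmic factor, jointly in the number of objects, the numbers of events, and the size and smoothness of the variation between objects. One band with finite-sample coverage attains this width without knowing that size or smoothness. For a single density, honest bands cannot adapt to smoothness. With $m^\gamma$ objects of $m$ events each, adaptation up to a constant factor is possible when $\gamma$ exceeds an explicit threshold, and fails by a power of $m$ below it. No self-similarity is assumed. For densities with two bounded derivatives, $m^{3/4}$ objects suffice for any bounded range of higher smoothness. Mean and covariance do not suffice: even when both are known exactly, the width loses half a derivative, or all of the extra smoothness if that is less.

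*Key words and phrases:* Adaptive inference, confidence band, empirical Bayes, functional data, minimax rate, moment matching, rare events.

## 1. Introduction

Bids in auctions, recurrences of a symptom in patients, and purchases by customers all produce one series of event times per object. A single series often says little about the distribution that generated it. Wu, Müller, and Zhang (2013) proposed treating the underlying densities as a sample of random functions and predicting each of them with the help of the others. They showed that pairs of events from the same object identify the covariance of these functions. They also displayed pointwise bootstrap bands for the densities of individual auctions, although their theory concerns point estimation only.

This paper studies how much borrowing strength can reduce the uncertainty that must be reported for an individual density. We require a band to contain the whole density with prescribed probability, whatever the distribution of the densities within a smoothness class. Such a band is called honest. The difficulty is that a narrow band asserts that the density has no small, sharp features. The events of one object cannot confirm this. Averaging over objects does not confirm it either, because each object may have such features in different places.

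For a single density this difficulty cannot be overcome. A band that is honest over a Hölder class must have the width of that class even at much smoother densities (Low (1997); Genovese and Wasserman (2008)). The established remedies exclude the troublesome densities by self-similarity or separation conditions (Giné and Nickl (2010); Hoffmann and Nickl (2011); Bull (2012); Chernozhukov, Chetverikov, and Kato (2014)), or give up coverage on part of the domain (Cai, Low, and Ma (2014)).

For samples of curves, Yao, Müller, and Wang (2005) obtained bands for individual trajectories under Gaussian assumptions. Lei, Rinaldo, and Wasserman (2015) gave conformal bands based on observed curves. Golovkine, Klutchnikoff, and Patilea (2022) learned smoothness from replicated curves under a local scaling condition on their increments. We use coverage in the empirical Bayes sense of Morris (1983). The closest work is that of Armstrong, Kolesár, and Plagborg-Møller (2022), whose intervals for scalar effects are valid for all distributions with given low-order moments. Zheng, Zhou, and Zhu (2026) develop conformal inference for latent parameters, including Poisson rates. We know of no earlier result on the optimal width of honest bands for latent functions, or on the number of objects needed for adaptation.

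We give one formula for the optimal width, with upper and lower bounds that agree up to a logarithmic factor. In three regimes they agree up to constants. Suppose honesty is required at smoothness $r$, while the objects actually deviate from their mean by at most $\delta$ in a Hölder norm of order $s\ge r$.

1. With $n$ objects and a fixed number of events, at least two, per object, the optimal width is of order $\delta+n^{-r/(4r+3)}$ when $s>1/2$ and $\delta\le1$. Pairs of events suffice.
2. If the object of interest has many events and the others have a fixed even number $m$, the best attainable width corresponds to smoothness $\max(r,s-1/m)$, however large $n$ is. The case $m=2$ gives the limit of what mean and covariance can certify.
3. If every object has $m\to\infty$ events and $n$ exceeds an explicit power of $m$, the width $(\log m/m)^{s/(2s+1)}$ is attained without knowing $s$. For $s>r$, no smaller power suffices.

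The construction extends the identity of Wu, Müller, and Zhang from pairs to tuples of growing length, and combines it with the rank argument of conformal prediction (Vovk, Gammerman, and Shafer (2005)). Unbiased estimation of even powers, and lower bounds by moment matching, come from work on norms and approximate null hypotheses (Lepski, Nemirovski, and Spokoiny (1999); Ingster (2001); Cai and Low (2011)).

Section 2 sets out the model and Section 3 constructs the band. The general results are in Section 4 and the three regimes are in Section 5. Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Event Data and Object-Specific Bands

### 2.1. The functional density model

Time is scaled to $[0,1]$. For $t>0$ and $k=\lceil t\rceil-1$, write

$$\|g\|_t=\sum_{l=0}^k\sup_x|g^{(l)}(x)|+\sup_{x\ne y}\frac{|g^{(k)}(x)-g^{(k)}(y)|}{|x-y|^{t-k}}.$$

For vectors, $|\cdot|_p$ denotes the $\ell^p$ norm. Fix $r>0$, $L>1$, an integer $S\ge r$, and $0<\alpha\le1/4$. Let $\mathcal F_r$ be the set of densities with $\|f\|_r\le L$, and let $\mathcal P_r$ be the set of all probability distributions on $\mathcal F_r$.

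Densities $f_0,f_1,\ldots,f_n$ are drawn independently from an unknown $\Pi\in\mathcal P_r$, with mean density $f_\mu$. Object $0$ is the *target* and has $m_0\ge0$ events. The others are *reference objects* and have $m\ge2$ events each. Given the densities, all events are independent, and those of object $i$ have density $f_i$. Events recorded in time order are first permuted at random.

The counts are treated as fixed. If they are random and independent of the densities, as in Wu, Müller, and Zhang (2013), one conditions on them. One then chooses $m$, retains the reference objects with at least $m$ events, and samples $m$ events from each without replacement.

### 2.2. Honesty and width

A band $B=[B^-,B^+]$ is a pair of functions computed from the data, possibly with independent randomization. Its width is $|B|=\sup_x\{B^+(x)-B^-(x)\}$. It is *honest* if

$$\inf_{\Pi\in\mathcal P_r}\mathrm P_\Pi\{B^-(x)\le f_0(x)\le B^+(x)\text{ for all }x\in[0,1]\}\ge1-\alpha. \tag{2.1}$$

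The probability includes the draw of $f_0$. Without reference objects, (2.1) is exactly classical honesty over $\mathcal F_r$, because $\Pi$ may be a point mass. Any gain over the classical theory is therefore due to borrowing strength.

For $r\le s\le S$ and $\delta\ge0$, define

$$\mathcal P_r(s,\delta)=\{\Pi\in\mathcal P_r:\ \|f-f_\mu\|_s\le\delta\ \ \Pi\text{-a.s.}\},\qquad \mathcal W_{s,\delta}(B)=\sup_{\Pi\in\mathcal P_r(s,\delta)}\mathrm E_\Pi|B|.$$

The mean density need not have smoothness $s$. We seek one honest band for which $\mathcal W_{s,\delta}$ is as small as possible for all $(s,\delta)$ at once.

## 3. Borrowing Strength to Bound the Bias

### 3.1. Multiresolution coefficients

We use the orthonormal basis $\{\psi_{jk}:j\ge0,\ 1\le k\le D_j\}$ of Alpert (1993). Its levels $0,\ldots,j$ span the piecewise polynomials of degree less than $S$ on $2^j$ equal cells. Put $\phi_{jk}=2^{j/2}\psi_{jk}$ and $\theta_{jk}(g)=\int g\phi_{jk}$. There is a constant $A\ge1$, depending only on $S$, such that for $0<t\le S$,

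$$D_j\le A2^j,\qquad \sup_x\sum_k|\psi_{jk}(x)|\le A2^{j/2},\qquad \max_k|\theta_{jk}(g)|\le A\|g\|_t2^{-jt}. \tag{3.1}$$

The last bound follows from Taylor's theorem and the vanishing moments of the basis. The expansion of a Hölder function converges to it uniformly.

Let $n'=\lfloor n/2\rfloor$. Objects $n'+1,\ldots,2n'$ form the *centering group*, and $\bar f$ is the average of their densities. Let $\hat\theta_{ijk}$ be the average of $\phi_{jk}$ over the events of object $i$. Let $\tilde\theta_{jk}$ be its average over all events of the centering group. The sampling error of an average over $M$ events will be bounded by

$$e_j(M)=\kappa\left\{\sqrt{\frac{(j+1)2^j}{M}}+\frac{(j+1)2^j}{M}\right\},\qquad e_j(0)=\infty,$$

where $\kappa=\max(\sqrt{2Lx_0},\,2Ax_0)$ and $x_0=\log(64A/\alpha)$.

### 3.2. Estimating higher moments from tuples of events

Let $\mathcal E_m$ be the set of even integers in $[2,m]$. For $p\in\mathcal E_m$, put

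$$\varepsilon_{jp}=\sqrt{\frac{p2^j}{m}}\left(\frac{2^j}{n}\right)^{1/(2p)}. \tag{3.2}$$

This increases with $j$. Let $J$ be the largest $j$ with $\min_{p\in\mathcal E_m}\varepsilon_{jp}\le2^{-jr}$, and let $J=-1$ if there is none. The reference sample is used only at levels $j\le J$.

Fix $j\le J$ and $p\in\mathcal E_m$. Take $p$ disjoint blocks of $\lfloor m/p\rfloor$ events from each reference object. For $1\le i\le n'$, let $Y_{l,ik}$ be the average of $\phi_{jk}$ over block $l$ of object $i$, minus its average over the $l$-th blocks of the centering group. Define

$$U_{jp}=\sum_{i=1}^{n'}\sum_{k=1}^{D_j}\prod_{l=1}^pY_{l,ik}.$$

The blocks are independent given the densities, so

$$\mathrm E(U_{jp}\mid f_1,\ldots,f_n)=\sum_{i,k}\theta_{jk}(f_i-\bar f)^p. \tag{3.3}$$

For $p=2$ this is a version of the covariance identity of Wu, Müller, and Zhang (2013). Larger $p$ distinguishes variation spread over the whole domain from variation concentrated in one spike per object.

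To turn (3.3) into an upper confidence bound, set $\lambda_j=1+(J-j)_+$ and

$$\beta_{jp}=\frac{\alpha}{4p^2\lambda_j^2},\qquad \sigma_{jp}^2=\frac{4Lp2^j}{m},\qquad \eta_{jp}=\sigma_{jp}(n'D_j)^{1/(2p)},$$

$$\hat\rho_{jp}=\min\left\{\max_{1\le i\le n',\,k}|\hat\theta_{ijk}-\tilde\theta_{jk}|+2e_j(m),\ \ 4\sigma_{jp}\sqrt{p/\beta_{jp}}\right\}.$$

For $j\le J$, let

$$V_j=\min\left[2AL2^{-jr},\ \min_{p\in\mathcal E_m}(n')^{-1/p}\left\{2(U_{jp})_+^{1/p}+4\beta_{jp}^{-1/p}(\hat\rho_{jp}+\eta_{jp})\right\}\right] \tag{3.4}$$

and $z_j=e_j(n'm)$. For $j>J$, let $V_j=2AL2^{-jr}$ and $z_j=AL2^{-jr}$. Finally, put $Q_j=V_j+z_j$. Here $V_j$ bounds the average deviation of the objects from $\bar f$ at level $j$, and $z_j$ bounds the error in estimating $\bar f$.

### 3.3. Choice of resolution and construction of the band

For $w>0$, let $\mathcal J(w)=\{j:e_j(m_0)>w\}$. These are the levels that the target's own events do not resolve to accuracy $w$. Define

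$$\hat w=\min\Big\{w>0:\sum_{j\in\mathcal J(w)}Q_j\le w\Big\}. \tag{3.5}$$

The minimum exists because the sum is finite, positive, nonincreasing and right-continuous in $w$.

For $j\notin\mathcal J(\hat w)$, take $\vartheta_{jk}=\hat\theta_{0jk}$. For $j\in\mathcal J(\hat w)$, take $\vartheta_{jk}=\tilde\theta_{jk}1\{j\le J\}$. The predictor and the band are

$$\hat f_0=\sum_{j,k}2^{-j/2}\vartheta_{jk}\psi_{jk},\qquad \hat B=\hat f_0\pm A(5+4/\alpha)\hat w. \tag{3.6}$$

Thus coarse levels come from the target and finer levels are borrowed. Neither $s$ nor $\delta$ enters the construction.

## 4. Theoretical Results

The following assumptions are in force from now on.

(A1) The data follow the model of Section 2.1, and $r$, $L$ and $S$ are known.

(A2) The number of reference objects satisfies $n\ge8/\alpha$.

Constants $c,C>0$ in this section depend only on $(\alpha,r,L,S)$.

**Theorem 1.** *Under* (A1) *and* (A2)*, the band $\hat B$ is honest. Its coverage remains at least $1-\alpha$ if $f_0,\ldots,f_n\in\mathcal F_r$ are merely exchangeable.*

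The second statement covers any fixed collection of $n+1$ densities in $\mathcal F_r$. Let each be the target in turn, with the others in random order. Then the expected proportion of densities lying entirely inside their bands is at least $1-\alpha$.

To describe the width, put

$$b_{jp}=\delta2^{-j(s-1/p)},\qquad o_j=\sqrt{(j+1)2^j/m_0},$$

with $o_j=\infty$ if $m_0=0$, and define

$$W=\sup_{j\ge0}\ \min\Big\{2^{-jr},\ \ o_j,\ \ \min_{p\in\mathcal E_m}(b_{jp}+\varepsilon_{jp})\Big\}. \tag{4.1}$$

**Theorem 2.** *Under* (A1) *and* (A2)*, for all $s\in[r,S]$ and $\delta\ge0$,*

$$\mathcal W_{s,\delta}(\hat B)\le C\{\log(nm)\}^{9/2}\,W.$$

**Theorem 3.** *Under* (A1)*, every honest band $B$ satisfies, for all $s\in[r,S]$ and $\delta\ge0$,*

$$\mathcal W_{s,\delta}(B)\ge cW.$$

*If the band may also use the exact joint distribution under $\Pi$ of $m$ events from one object, the bound holds with every $\varepsilon_{jp}$ in* (4.1) *replaced by zero.*

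The three entries in (4.1) are three ways to exclude a feature of length $2^{-j}$. One can appeal to the assumed smoothness, inspect the target, or estimate a $p$-th moment from the reference objects. The last option has bias $b_{jp}$, which exceeds the actual size $\delta2^{-js}$ by the factor $2^{j/p}$ familiar from Kolmogorov's continuity criterion. It also has sampling error $\varepsilon_{jp}$. Theorem 3 shows that no other use of the data does better.

## 5. From Rare to Dense Events

In this section, constants may also depend on any parameter that is held fixed.

**Corollary 1.** *Fix $m\ge2$, $m_0\ge0$, and $s\in[r,S]$ with $s>1/2$. As $n\to\infty$, uniformly in $\delta\in[0,1]$,*

$$\inf_{B\text{ honest}}\mathcal W_{s,\delta}(B)\asymp\mathcal W_{s,\delta}(\hat B)\asymp\delta+n^{-r/(4r+3)}.$$

With rare events, the width is the actual heterogeneity plus the cost of verifying it. For $r=2$ that cost is $n^{-2/11}$. It is much larger than the error $(\log n/n)^{2/5}$ of estimating the mean density, and it must be paid even when all objects have the same density.

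The next result concerns a well observed target and sparsely observed reference objects.

**Corollary 2.** *Fix $m\ge2$, $s\in[r,S]$ and $\delta>0$. Let $m'=\max\mathcal E_m$ and $\bar s=\max(r,s-1/m')$. For $m_0\ge2$ and any $n$, every honest band satisfies*

$$\mathcal W_{s,\delta}(B)\ge c\,(\log m_0/m_0)^{\bar s/(2\bar s+1)},$$

*even if it may use the exact joint distribution of $m$ events. The band $\hat B$ attains this order when $n\ge m_0^\gamma$ for a fixed $\gamma>m'(r+1)/r$.*

Two events from one object have joint density $f_\mu(x)f_\mu(y)+G(x,y)$, where $G$ is the covariance function of the random density. The case $m=2$ therefore applies to bands that are given $f_\mu$ and $G$, and hence all eigenvalues and eigenfunctions. Such bands can certify only smoothness $\max(r,s-1/2)$. No fixed number of moments removes the loss entirely.

The loss disappears when the tuples can grow in length and there are enough objects. For $s>r$, let $p_*$ be the smallest even integer with $p_*\ge1/(s-r)$, and define

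$$\gamma_*(r,s)=\frac1{2s+1}\left[1+\max\left\{\frac{(p_*+1)(s-r)}{r},\ \frac{p_*+3}{sp_*-1}\right\}\right]. \tag{5.1}$$

**Theorem 4.** *Fix $r<s\le S$, $\delta>0$ and $\gamma>0$. Let $m_0=m\to\infty$ and $n=\lceil m^\gamma\rceil$.*

(a) *If $\gamma>\gamma_*(r,s)$, then $\mathcal W_{s,\delta}(\hat B)=O\{(\log m/m)^{s/(2s+1)}\}$.*

(b) *If $\gamma<\gamma_*(r,s)$, there is an $\iota>0$ such that, for large $m$, every honest band has $\mathcal W_{s,\delta}(B)\ge m^{\iota-s/(2s+1)}$.*

The order in (a) cannot be improved over $\mathcal P_r(s,\delta)$ even by a band that knows $\Pi$; see Case 1 in the proof of Theorem 3.

Table 1. The threshold $\gamma_*(r,s)$.

| $s-r$ | $\downarrow0$ | $1/4$ | $1/2$ | $1$ | $2$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $r=1$ | 2/3 | 11/14 | 7/8 | 4/5 | 1 | 3/2 |
| $r=2$ | 3/10 | 15/44 | 3/8 | 5/14 | 4/9 | 3/4 |

The threshold is not monotone in $s$, and its formula changes infinitely often as $s\downarrow r$. Its limit there is $(r+1)/\{r(2r+1)\}>0$. Even a very small gain in smoothness therefore requires a fixed power of $m$ objects.

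The case $r=2$ contains the twice differentiable densities of Wu, Müller, and Zhang (2013). The second entry of the maximum in (5.1) is then at most $5/3$. The first equals $3(s-2)/2$ if $p_*=2$, and is less than $5/4$ otherwise. Hence $\gamma_*(2,s)<3/4$ for all $s>2$, and with $\lceil m^{3/4}\rceil$ reference objects the same honest band adapts to every $s\in(2,S]$.

## 6. Discussion and Concluding Remarks

Self-similarity conditions allow the bias at fine scales to be inferred from coarser scales of the same function. Replication offers another route, in which the bias is inferred from the same scales of other functions. Theorem 4 gives the amount of replication this requires.

The guarantee is simultaneous in time but averaged over objects, and the averaging is necessary. Suppose coverage were required for every fixed $f_0\in\mathcal F_r$ together with every reference population. The reference data would then be independent randomization, and the classical impossibility result would apply.

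Some questions remain. Outside the regimes of Section 5 there is a logarithmic gap between Theorems 2 and 3, and Theorem 4 does not cover $\gamma=\gamma_*$. The constants in (3.6) are conservative, and we make no claim about numerical performance at moderate sample sizes. Reference objects with very unequal counts, and counts that depend on the densities, need further study.

## Appendix: Auxiliary Results and Proofs

Write $\ell=\log(nm)$. Let $T$ be an average of $\phi_{jk}$ over $M$ independent events whose densities are bounded by $L$. Each summand is bounded by $A2^j$ and has variance at most $L2^j$. Bernstein's inequality gives

$$\mathrm P\left\{|T-\mathrm ET|>\sqrt{2L2^jx/M}+2A2^jx/M\right\}\le2e^{-x}. \tag{A.1}$$

Take $x=\log(64A4^j/\alpha)\le(j+1)x_0$ and sum over $k$. The error then exceeds $e_j(M)$ for some $k$ with probability at most $\alpha2^{-j}/32$.

**Lemma A.1.** *Let $p\ge2$ be even. Let $Y_1,\ldots,Y_p$ be i.i.d. vectors in $\mathbb R^N$ with mean $d$ and covariance matrix $\Sigma$ of operator norm at most $\sigma^2$. Put $U=\sum_u\prod_lY_{l,u}$ and $\eta=\sigma N^{1/(2p)}$. Then*

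$$\mathrm E\,U_+^{1/p}\le2(|d|_p+\eta). \tag{A.2}$$

*For $0<\beta<1$ and $\rho=\min(|d|_\infty,4\sigma\sqrt{p/\beta})$, with probability at least $1-\beta$,*

$$|d|_p\le2U_+^{1/p}+4\beta^{-1/p}(\rho+\eta). \tag{A.3}$$

**Proof.** Put $x=|d|_p^p=\mathrm EU$. The entrywise $h$-th power of $\Sigma$ is a principal submatrix of $\Sigma^{\otimes h}$, so its norm is at most $\sigma^{2h}$. Therefore

$$\mathrm{var}(U)=\sum_{h=1}^p\binom ph\sum_{u,v}d_u^{p-h}d_v^{p-h}\Sigma_{uv}^h\le\sum_u\{(d_u^2+\sigma^2)^p-d_u^{2p}\}.$$

In particular, $\mathrm EU^2\le(1+2^p)(x^2+\eta^{2p})$, and Jensen's inequality gives (A.2).

If $|d_u|\le\rho$, the $u$-th summand is at most $2^p(\rho^p|d_u|^p+\sigma^{2p})$. If $|d_u|>\rho$, then $\rho=4\sigma\sqrt{p/\beta}$, and the summand is at most $d_u^{2p}(e^{\beta/16}-1)\le\beta d_u^{2p}/8$. Thus

$$\mathrm{var}(U)\le\beta x^2/8+2^p\rho^px+2^p\eta^{2p}.$$

By Chebyshev's inequality, with probability at least $1-\beta$,

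$$x\le U+x/\sqrt8+\sqrt{2^p\rho^px/\beta}+2^{p/2}\eta^p/\sqrt\beta.$$

The third term is at most $x/8+2^{p+1}\rho^p/\beta$, and $8^{-1/2}+1/8<1/2$. Hence

$$x\le2U_++2^{p+2}\rho^p/\beta+2^{1+p/2}\eta^p/\sqrt\beta.$$

Taking $p$-th roots gives (A.3). ∎

Conditional on the densities, the lemma applies to $U_{jp}$ with $N=n'D_j$, $d_{ik}=\theta_{jk}(f_i-\bar f)$ and $\sigma=\sigma_{jp}$. To check the covariance bound, let $\sum_{i,k}v_{ik}^2=1$. By orthonormality, objects $1,\ldots,n'$ contribute at most $L2^j/\lfloor m/p\rfloor$ to the variance of $\sum_{i,k}v_{ik}Y_{l,ik}$. The centering group contributes at most the same amount, because $\sum_k(\sum_iv_{ik})^2\le n'$. Finally, $\lfloor m/p\rfloor\ge m/(2p)$.

**Lemma A.2.** *Let $q\ge2$ be even, $0<a'<a$ and $\pi>0$, with $\pi(3a/a')^q\le1/2$. There are symmetric distributions $\nu_0$ on $[-a',a']$ and $\nu_1$ on $[-a,a]$ such that $\nu_0\{0\}\ge1/2$ and $\nu_1\{-a,a\}=\pi$. Their moments agree through order $q+1$, and their $l$-th moments differ by at most $\pi(3a)^l$ for all $l$. For $q=0$ and $\pi\le1$, the same conclusions hold with $a'=0$.*

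**Proof.** For $q=0$, let $\nu_0$ be the point mass at zero, and let $\nu_1$ put mass $\pi/2$ at each of $\pm a$ and the rest at zero.

Otherwise let $h=q/2$ and $y_i=i(a')^2/h$ for $0\le i\le h$. The Lagrange weights $\omega_i=\prod_{i'\ne i}(a^2-y_{i'})/(y_i-y_{i'})$ satisfy $\sum_i\omega_iy_i^l=a^{2l}$ for $0\le l\le h$, and

$$\sum_i|\omega_i|\le\Big(\frac a{a'}\Big)^q\frac{(2h)^h}{h!}\le\Big(\frac{3a}{a'}\Big)^q.$$

Consider the signed measure with mass $\pi$ at $a^2$ and mass $-\pi\omega_i$ at $y_i$. Its negative and positive parts have the same total mass, at most $1/2$. Complete both to probability measures by adding mass at zero. Then map $y$ to $\pm\sqrt y$ with a fair random sign, to obtain $\nu_0$ and $\nu_1$ respectively. Odd moments vanish, and even moments agree through order $q$. For even $l\ge q+2$, the difference is at most $\pi(1+3^q)a^l\le\pi(3a)^l$. ∎

**Proof of Theorem 1.** Condition on the densities. For each $j$, let $i(j)$ maximize $\max_k|\theta_{jk}(f_i-\bar f)|$ over $1\le i\le n'$. Let $\Omega$ be the event on which the following hold:

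- $|\hat\theta_{0jk}-\theta_{jk}(f_0)|\le e_j(m_0)$ for all $j,k$, if $m_0>0$;
- $|\tilde\theta_{jk}-\theta_{jk}(\bar f)|\le e_j(n'm)$ for all $j,k$;
- $|\hat\theta_{i(j)jk}-\theta_{jk}(f_{i(j)})|\le e_j(m)$ for all $j,k$;
- (A.3) holds for $U_{jp}$ with $\beta=\beta_{jp}$, for all $j\le J$ and $p\in\mathcal E_m$.

Each of the first three fails with probability at most $\alpha/16$. Also $\sum_{j\le J,\,p}\beta_{jp}\le\alpha/4$. So $\mathrm P(\Omega^c)\le\alpha/2$.

On $\Omega$, the second and third conditions show that $\hat\rho_{jp}$ is at least the $\rho$ of Lemma A.1. Jensen's inequality gives $(n')^{-1}\sum_i\max_k|d_{ik}|\le(n')^{-1/p}|d|_p$. Together with (3.1), this yields

$$\frac1{n'}\sum_{i=1}^{n'}\max_k|\theta_{jk}(f_i-\bar f)|\le V_j\quad\text{for all }j\ge0,\text{ on }\Omega. \tag{A.4}$$

Now remove the conditioning. For $0\le i\le n'$, define

$$Z_i(w)=\sum_{j\in\mathcal J(w)}\max_k|\theta_{jk}(f_i-\bar f)|,\qquad T_i=\inf\{w>0:Z_i(w)\le4w/\alpha\}.$$

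The variables $T_0,\ldots,T_{n'}$ are exchangeable. Since $Z_i$ is nonincreasing and right-continuous, $T_i>w$ if and only if $Z_i(w)>4w/\alpha$.

On $\Omega$, (A.4) and (3.5) give $(n')^{-1}\sum_{i\ge1}Z_i(\hat w)\le\hat w$. So at most $\alpha n'/4$ indices $i\ge1$ have $T_i>\hat w$. If in addition $T_0>\hat w$, then at most $\alpha n'/4$ indices $i\ge1$ have $T_i\ge T_0$. This last event does not involve $\hat w$, and exchangeability bounds its probability. Thus

$$\mathrm P(\Omega,\ T_0>\hat w)\le\frac{\alpha n'/4+1}{n'+1}\le\frac\alpha2,$$

by (A2).

It remains to consider $\Omega\cap\{T_0\le\hat w\}$. Since $e_{j+1}(m_0)\ge\sqrt2\,e_j(m_0)$, the sum of $e_j(m_0)$ over $j\notin\mathcal J(\hat w)$ is at most $4\hat w$. By (3.1),

$$\sup_x|\hat f_0(x)-f_0(x)|\le A\Big\{4\hat w+\sum_{j\in\mathcal J(\hat w)}z_j+Z_0(\hat w)\Big\}\le A(5+4/\alpha)\hat w.\qquad∎$$

**Lemma A.3.** *For every $w>0$,*

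$$\mathrm E|\hat B|\le C\Big(w+\sum_{j\in\mathcal J(w)}\mathrm EQ_j\Big),\qquad\text{and}\qquad Q_j\le C2^{-jr}\ \text{ for all }j. \tag{A.5}$$

*Also $J+1\le C\ell$. For $\Pi\in\mathcal P_r(s,\delta)$, $j\ge0$ and $p\in\mathcal E_m$,*

$$\mathrm EQ_j\le C(b_{jp}+p^{3/2}\lambda_j^2\varepsilon_{jp}). \tag{A.6}$$

*If in addition $2^j\ell\le m$, then*

$$\mathrm EQ_j\le Cb_{jp}+C\Big(\frac{\lambda_j^42^j}{n}\Big)^{1/(2p)}\Big\{\delta2^{-js}+\sqrt{(p+\ell)2^j/m}\Big\}. \tag{A.7}$$

**Proof.** The number $\max(w,\sum_{j\in\mathcal J(w)}Q_j)$ satisfies the inequality in (3.5), which proves the first bound.

Since $p2^{j/p}\ge(j+1)\log2$, we have $(j+1)2^j/(nm)\le C\varepsilon_{jp}^2$ for every $p$. For $j\le J$, the smallest $\varepsilon_{jp}$ is at most $2^{-jr}\le1$. It follows that $J+1\le C\ell$, and that $z_j\le C\min_p\varepsilon_{jp}\le C2^{-jr}$ for $j\le J$. For $j>J$, we have $Q_j=3AL2^{-jr}\le C\min_p\varepsilon_{jp}$. This proves (A.5), and it remains to bound $\mathrm EV_j$ for $j\le J$.

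By (3.1), $|d|_\infty\le2A\delta2^{-js}$. Hence

$$(n')^{-1/p}|d|_p\le Cb_{jp},\qquad (n')^{-1/p}\eta_{jp}\le C\varepsilon_{jp},\qquad \beta_{jp}^{-1/p}\le C\lambda_j^{2/p}.$$

Now (3.4) and (A.2) give

$$\mathrm EV_j\le Cb_{jp}+C\lambda_j^{2/p}\big(\varepsilon_{jp}+n^{-1/p}\,\mathrm E\hat\rho_{jp}\big).$$

The second entry in the definition of $\hat\rho_{jp}$ is at most $Cp^{3/2}\lambda_j\eta_{jp}$, which gives (A.6). If $2^j\ell\le m$, apply (A.1) to each $(i,k)$, take a union bound, and integrate over $x$. The first entry then has expectation at most $C(\delta2^{-js}+\sqrt{2^j\ell/m})$, which gives (A.7). ∎

**Proof of Theorem 2.** Put $R_j=\min\{2^{-jr},\min_p(b_{jp}+\varepsilon_{jp})\}$, and apply (A.5) with $w=2\kappa W$. If $o_j\le W$, then $e_j(m_0)\le w$, because $W\le1$. Thus every $j\in\mathcal J(w)$ has $o_j>W$, and therefore $R_j\le W$.

For $j>J$ we have $R_j=2^{-jr}$. These levels contribute a geometric series with sum at most $CW$.

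For $j\le J$, replacing any $p>2j+2$ by $2j+2$ increases $b_{jp}+\varepsilon_{jp}$ by a factor of at most $\sqrt2$. We may therefore take $p\le C\ell$ in (A.6). With (A.5), this gives $\mathrm EQ_j\le C\ell^{7/2}R_j$. There are at most $C\ell$ such levels. ∎

**Proof of Theorem 3.** Fix $j$, and let $W_j$ be the minimum in (4.1). Put $D=2^j$, $\pi=\min(1,2/D)$ and $a=c_0W_j$, where $c_0$ is a small constant. It suffices to show that $\mathcal W_{s,\delta}(B)\ge a/32$.

*The populations.* Let $\zeta$ be infinitely differentiable, with compact support in $(0,1)$, $\int\zeta=0$ and $\max|\zeta|=1$. For $\xi\in[-a,a]^D$, define

$$f_\xi(x)=1+\sum_{k=1}^D\xi_k\zeta(Dx-k+1).$$

Then $\|f_\xi-1\|_t\le C_\zeta D^t|\xi|_\infty$ for $0<t\le S$. Since $a\le c_0D^{-r}$, all these functions lie in $\mathcal F_r$ when $c_0$ is small.

For a pair $(\nu_0,\nu_1)$ from Lemma A.2, let $\Pi_h$ be the law of $f_\xi$ when the $\xi_k$ are i.i.d. with law $\nu_h$, $h=0,1$. Both have the uniform mean density. Under $\Pi_1$, some $|\xi_k|$ equals $a$ with probability at least $1-e^{-2}>3/4$.

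*A divergence bound.* Let $K_M$ be the Kullback–Leibler divergence of the law of $M$ events from one object under $\Pi_1$ from that under $\Pi_0$. We claim that

$$K_M\le\frac{16}D\sum_{l\ge q+2,\ l\text{ even}}\frac{x_M^l}{l!},\qquad x_M=\frac{9Ma^2}D. \tag{A.8}$$

First replace $M$ by an independent Poisson count $N$ with mean $M$. The divergence becomes $\mathrm EK_N$. Since $K_N$ is nondecreasing in $N$ and $\mathrm P(N\ge M)\ge1/2$, we have $K_M\le2\mathrm EK_N$.

In the Poisson experiment the $D$ cells are independent. In one cell, let $\Lambda_u$ be the likelihood ratio of coefficient $u$ to coefficient zero. Under coefficient zero,

$$\mathrm E\Lambda_u\Lambda_v=\exp\Big(uvMD^{-1}\int\zeta^2\Big).$$

Because $\nu_0\{0\}\ge1/2$, we have $\int\Lambda_u\,\nu_0(du)\ge1/2$. The chi-squared divergence in one cell is therefore at most

$$2\,\mathrm E\Big\{\int\Lambda_u\,(\nu_1-\nu_0)(du)\Big\}^2\le2\pi^2\sum_{l\ge q+2,\ l\text{ even}}\frac{x_M^l}{l!},$$

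by expanding the exponential and using Lemma A.2. Chi-squared divergence dominates Kullback–Leibler divergence. Summing over the cells and using $D\pi^2\le4/D$ proves (A.8).

For the target, $a\le c_0o_j$ gives $x_{m_0}\le9c_0^2(j+1)$. Hence, for small $c_0$ and uniformly in $j$,

$$K_{m_0}\le16\cdot2^{-j}x_{m_0}e^{x_{m_0}}\le1/64. \tag{A.9}$$

*From divergence to width.* Suppose $\mathrm P_0$ and $\mathrm P_1$ are two experiments with the following properties:

- the target has law $\Pi_h$ under $\mathrm P_h$, and $a'\le a/2$;
- the two noncoverage probabilities of $B$ sum to at most $2\alpha$;
- the divergence between the laws of the observations is at most $1/32$.

By Pinsker's inequality, the total variation distance between these laws is at most $1/8$. Let $H$ be the event that $1-a<B^-(x)$ and $B^+(x)<1+a$ for all $x$. Under $\mathrm P_1$, coverage excludes $H$ whenever some $|\xi_k|=a$. Under $\mathrm P_0$, coverage and $|B|<a/2$ together imply $H$. Consequently,

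$$\mathrm P_0(|B|\ge a/2)\ge1-2\alpha-\tfrac14-\tfrac18\ge\tfrac18. \tag{A.10}$$

*Case 1: $\delta D^{-s}\ge W_j/24$.* Take $q=0$ and $\Pi=(\Pi_0+\Pi_1)/2$. Since $C_\zeta aD^s\le24c_0C_\zeta\delta$, this law belongs to $\mathcal P_r(s,\delta)$ for small $c_0$. Under $\mathrm P_h$, draw the target from $\Pi_h$ and the reference objects from $\Pi$. Coverage under $\Pi$ bounds the sum of the noncoverage probabilities by $2\alpha$, and the divergence is $K_{m_0}$. Thus (A.10) gives $\mathrm E_\Pi|B|\ge a/32$.

This argument uses coverage under a single $\Pi$. It therefore gives the lower bound $c\min(2^{-jr},o_j,\delta2^{-js})$ even when $\Pi$ is known.

*Case 2: $\delta D^{-s}<W_j/24$.* Let $p$ be the smallest positive even integer such that $p>m$ or $b_{jp}<W_j/2$. Put $q=p-2$.

If $q=0$, take $a'=0$. If $q\ge2$, take $a'=6aD^{-1/q}$. In the latter case $b_{jq}=\delta D^{-s+1/q}\ge W_j/2$, so $D^{1/q}>12$. It follows that

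$$a'<a/2,\qquad a'\le12c_0\delta D^{-s},\qquad \pi(3a/a')^q\le2^{1-q}\le1/2.$$

Thus Lemma A.2 applies, and $\Pi_0\in\mathcal P_r(s,\delta)$ for small $c_0$. Under $\mathrm P_h$, draw all objects from $\Pi_h$. Honesty bounds each noncoverage probability by $\alpha$, and the divergence is $nK_m+K_{m_0}$.

Suppose first that $p>m$. The conditional density of $m$ events is a polynomial of degree at most $m$ in the independent coefficients $\xi_k$. The moments agree through order $p-1\ge m$, so $K_m=0$.

Suppose next that $p\le m$. Every even $l\in[p,m]$ has $b_{jl}<W_j/2$, and hence $\varepsilon_{jl}>W_j/2$. Thus $a\le2c_0\varepsilon_{jl}$, and

$$x_m^l/l!\le(ex_m/l)^l\le(36ec_0^2)^lD/n.$$

For even $l>m$, the ratio of the $l$-th term in (A.8) to the preceding term is at most $(x_m/m)^2\le(9c_0^2)^2\le1/2$. Therefore

$$nK_m\le32\sum_{l\ge2}(36ec_0^2)^l\le1/64$$

for small $c_0$. In both situations, (A.9) and (A.10) give $\mathrm E_{\Pi_0}|B|\ge a/16$.

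Finally, define $W_j$ with all $\varepsilon_{jp}$ replaced by zero. Case 1 is unchanged. In Case 2 we necessarily have $p>m$, so $\Pi_0$ and $\Pi_1$ induce the same law of $m$ events. Supplying that law to the band does not affect the argument. ∎

**Proof of Corollary 1.** When $2^j\le n$, the smallest $\varepsilon_{jp}$ is $\varepsilon_{j2}\asymp2^{3j/4}n^{-1/4}$. Hence $2^J\asymp n^{1/(4r+3)}$ and $\varepsilon_{J2}\asymp2^{-Jr}$. Taking $j=0$ and $j=J$ in (4.1) and applying Theorem 3 gives the lower bound.

For the upper bound, let $w\downarrow0$ in (A.5) and use (A.6) with $p=2$. Then

$$\mathrm E|\hat B|\le C\sum_{j\le J}\big\{\delta2^{-j(s-1/2)}+(J-j+1)^22^{-3(J-j)/4}\varepsilon_{J2}\big\}+C2^{-Jr}\le C(\delta+2^{-Jr}).\qquad∎$$

**Proof of Corollary 2.** Choose $j_*$ with $2^{j_*}\asymp(m_0/\log m_0)^{1/(2\bar s+1)}$. The second part of Theorem 3, at level $j_*$, gives the lower bound.

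For the upper bound, use (A.5) with $w=e_{j_*}(m_0)\asymp2^{-j_*\bar s}$. If $\bar s=r$, the bound $Q_j\le C2^{-jr}$ suffices. Otherwise, combining it with (A.6) for $p=m'$ gives

$$\mathrm EQ_j\le C2^{-j\bar s}+C\min\{2^{-jr},\ \ell^22^jn^{-1/(2m')}\}.$$

The sum over $j>j_*$ is at most $Cw+C\{\ell^2n^{-1/(2m')}\}^{r/(r+1)}$. This is $O(w)$ under the stated condition on $n$. ∎

**Proof of Theorem 4.** Put $\tau=(2s+1)\gamma$.

(a) Choose $s'\in(1/p_*,s)$ so close to $s$ that

$$\tau'=1+\max\left\{\frac{(p_*+1)(s-r)}r,\ \frac{p_*+3}{s'p_*-1}\right\}<\tau.$$

Let $j_*=\lfloor\log_2(m/\log m)/(2s+1)\rfloor$, and use (A.5) with

$$w=e_{j_*}(m)\asymp2^{-j_*s}\asymp\sqrt{2^{j_*}\log m/m}.$$

Then $\mathcal J(w)=\{j>j_*\}$. Levels $j\ge sj_*/r$ contribute $O(w)$, since $Q_j\le C2^{-jr}$.

Consider $j=j_*+\Delta<sj_*/r$ with $\Delta\ge1$. Let $p$ be the smallest even integer with $p\ge j/(s'\Delta)$. Then $p\le C\log m\le m$ for large $m$, and

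$$b_{jp}\le Cw2^{-(s-s')\Delta}.$$

We claim that

$$j+p\Delta=j_*+(p+1)\Delta\le\tau'j_*. \tag{A.11}$$

For $p\le p_*$, this follows from $\Delta<j_*(s-r)/r$. For $p\ge p_*+2$, minimality of $p$ gives $\Delta<j_*/\{s'(p-2)-1\}$. The ratio $(p+1)/\{s'(p-2)-1\}$ decreases in $p$, so (A.11) holds again.

We have $\log_2n\ge\tau j_*$ and $\lambda_j\le C\log m$. Hence there is an $\iota>0$ such that, for large $m$,

$$\log_2(n/\lambda_j^4)\ge(1+\iota)\tau'j_*\ge j+(1+\iota)p\Delta.$$

Therefore $(\lambda_j^42^j/n)^{1/(2p)}\le2^{-(1+\iota)\Delta/2}$.

If $2^j\ell\le m$, the braces in (A.7) are at most $Cw2^{\Delta/2}$. The second term of (A.7) is then at most $Cw2^{-\iota\Delta/2}$. If $2^j\ell>m$, then $\Delta\ge c\log m$. The second term of (A.6) is then at most $C(\log m)^{7/2}w2^{-\iota\Delta/2}\le Cw2^{-\iota\Delta/4}$. In both cases,

$$\mathrm EQ_j\le Cw\{2^{-(s-s')\Delta}+2^{-\iota\Delta/4}\}.$$

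Summing over $\Delta$ proves (a).

(b) We first find $t\in(1,s/r)$ and an even $p_0\ge2$ such that

$$t(s-1/p)<s\ \text{ for all even }p\in[2,p_0),\qquad 1+(p_0+1)(t-1)>\tau. \tag{A.12}$$

Suppose $\tau<1+(p_*+3)/(sp_*-1)$. Take $p_0=p_*+2$ and $t$ slightly below $s/(s-1/p_*)$, which is at most $s/r$. Otherwise $\tau<1+(p_*+1)(s-r)/r$. Then take $p_0=p_*$ and $t$ slightly below $s/r$, noting that $s-1/p<r$ for even $p<p_*$.

Put $u=m^{1/(2s+1)}$ and $j=\lfloor t\log_2u\rfloor$. Then

$$2^{-jr}\asymp u^{-tr},\qquad o_j\ge cu^{-s+(t-1)/2},\qquad b_{jp}\asymp u^{-t(s-1/p)}.$$

The first two exceed $u^{-s}$ by a positive power of $u$. By (A.12), so does the third when $p<p_0$. For $p\ge p_0$,

$$\varepsilon_{jp}\ge c\,u^{-s+(t-1)/2+(t-\tau)/(2p)}.$$

The quantity $(t-1)/2+(t-\tau)/(2p)$ is monotone in $p$, is positive at $p_0$ by (A.12), and has a positive limit. It is therefore bounded away from zero for $p\ge p_0$. Hence $W\ge cu^{-s+\iota'}$ for some $\iota'>0$, and Theorem 3 completes the proof. ∎
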